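# On Fused Window Estimates and Spatial Adaptation up to the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldenshluger and Nemirovski proved spatial adaptivity of a least squares estimate with an adaptive symmetric window. In their experiments they used a *fused* estimate instead: a weighted mean of forward, backward and symmetric estimates of all orders up to $m$, with weights inversely proportional to a power $\gamma$ of the nominal standard deviations. They expected the mixing of orders to destroy near-optimality.

We consider Gaussian noise on a regular univariate grid, a threshold of order $\sqrt{\ln n}$, and errors at the grid points. For $\gamma\ge1$ the fused estimate 1) retains the pointwise accuracy of the estimate of order $m$; 2) satisfies an $\ell_2$ oracle inequality with remainder of order $\ln n$ on *every* segment, *up to its endpoints*, whatever the signal is outside the segment. The constants depend on $m$ only.

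We also establish the limits of these results. For $m\ge1$ both fail when $\gamma<1$. No estimate has a smaller remainder in order, while each single component has remainder at least of order $\ln^2n$. In $\ell_q$, $q>2$, the boundary effect cannot be removed. On an $n\times n$ grid, every rule for fusing the analogous window estimates has remainder at least of order $(n/\ln n)^{1/2}$, although a polylogarithmic one is attainable.

## 1 Introduction

Let a *signal* $f:\Gamma\to\mathbf R$, $\Gamma=\{0,\dots,n\}$, $n\ge2$, be observed as

$$y(x)=f(x)+\xi(x),\qquad x\in\Gamma, \tag{1}$$

with independent $\mathcal N(0,1)$ errors $\xi(x)$. A function $F$ on $[0,1]$ is identified with the signal $f(x)=F(x/n)$. A *segment* $D$ is a set of consecutive points of $\Gamma$, and $|D|$ is their number. We fix an integer $m\ge0$, denote by $\mathcal P_m$ the polynomials of degree $\le m$, and put

$$\|g\|_{q,D}=\Big(\sum_{x\in D}|g(x)|^q\Big)^{1/q},\qquad \omega_q(f,D)=\min_{P\in\mathcal P_m}\|f-P\|_{q,D},$$

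with the usual meaning for $q=\infty$. Expectation is denoted by $\mathcal E$. All $O(1)$'s are positive constants depending on $m$ only.

Goldenshluger and Nemirovski [9], following the scheme of Lepskii [11], fit a polynomial of degree $m$ on windows centered at $x$. They enlarge the window as long as the resulting confidence intervals for $f(x)$ have a common point. Their estimate is *spatial adaptive*: it is nearly optimal well inside any segment on which $f$ is smooth. A margin at the ends of the segment is excluded from the loss.

The estimate they ran [9, Section 7] is a different one. The same rule is applied to left, right and symmetric windows and to all orders up to $m$, and the results are averaged with inverse variance weights. The mixing of orders is offered there as a heuristic, with the warning that it should not be nearly optimal on highly smooth signals.

We show that the heuristic estimate has better guarantees than the one analyzed in [9]. Denote it by $f^*$. On an event of probability $\ge1-O(1)n^{-6}$, not depending on $f$, we have

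$$|f^*(x)-f(x)|\le O(1)\Big[\omega_\infty(f,\Delta)+\sqrt{\ln n/|\Delta|}\Big]\quad\text{for all } x \text{ and all segments }\Delta\text{ centered at }x, \tag{2}$$

$$\|f^*-f\|_{2,D}^2\le O(1)\big[\omega_2^2(f,D)+\ln n\big]\quad\text{for all segments }D. \tag{3}$$

Inequality (2) is the pointwise bound on which [9] is built, so the low orders do no harm. Inequality (3) involves no margin and no assumption on $f$, inside or outside $D$. It can therefore be summed over any partition. Thus $f^*$, which is computed separately at each point, performs like the best piecewise polynomial fit with free knots at the price of $\ln n$ per piece. The estimate analyzed in [9] violates (3) already for a single jump.

Combining left, right and central fits goes back to McDonald and Owen [13]. The rule of [9] and its fused versions are used in image processing, see Katkovnik, Egiazarian and Astola [10]. Pointwise bounds such as (2) are available for many procedures, from Lepski, Mammen and Spokoiny [12] to Chatterjee, Goswami and Mukherjee [5]. Spokoiny [15] obtained pointwise bounds near a jump by selecting among non-centered windows.

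As to (3), wavelet thresholding mimics the ideal piecewise polynomial fit within the factor $\ln^2n$ (Donoho and Johnstone [6]). A single logarithm, for the loss over the whole grid, is attained by penalized least squares (Barron, Birgé and Massart [2]; Chatterjee and Goswami [4]). Bounds on all segments at once can be derived from sequential prediction with specialists [7], as in Baby, Zhao and Wang [1], with constants depending on a bound for the signal. Those results are not pointwise. We know of no earlier estimate for which (2) and (3) were both proved, and of no earlier proof of (3) for unbounded signals.

Section 2 describes the mechanism. Section 3 defines the estimate and proves (2), and Section 4 proves (3). Section 5 contains the univariate lower bounds, and Section 6 the bivariate one.

## 2 The idea

Let $\kappa\asymp\sqrt{\ln n}$ be the threshold of the rule. Suppose that some component of the fused estimate has selected a window of at least $J$ points. If $\gamma\ge1$, a component with a window of $R\le J$ points gets weight at most of order $\sqrt{R/J}$. If its error is of the nominal size $\kappa/\sqrt R$, it contributes only $\kappa/\sqrt J$. So the danger comes only from components which have a long window and nevertheless a large error. This could happen for two reasons.

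The first is a low order. However, if $f$ is a polynomial, the expectation of a least squares estimate of *any* order is a polynomial in the window size. Its value at size one is $f(x)$. Acceptance of size $R$ means that this polynomial is constant within $O(\kappa/\sqrt R)$ on $[R/2,R]$. Extrapolating to size one, we see that the error has the nominal size.

The second is a window crossing the end of $D$. Let $f=0$ on $D=\{1,\dots,M\}$. At $x\in D$ a long window extending to the left can have an error of order $\kappa/\sqrt x$, and the squares of these bounds add up to $\kappa^2\ln M$.

But the bounds cannot all be attained together. For the points with long windows, consider accepted windows having *the same left end*. The part of the signal outside $D$ enters all these estimates through the same few moments. Hence the errors are, essentially, values of one polynomial $Q(x)$ of bounded degree. A polynomial can be comparable to $x^{-1/2}$ on only a bounded number of dyadic scales, and this removes the factor $\ln M$.

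## 3 The estimate

### 3.1 Construction

For a segment $\Delta$ and $0\le i\le m$, let $\Pi^i_\Delta$ be the orthoprojector in $\ell_2(\Delta)$ onto the polynomials of degree $\le i$:

$$(\Pi^i_\Delta g)(x)=\sum_{u\in\Delta}\alpha^i_\Delta(u,x)g(u),\qquad x\in\Delta .$$

The *forward*, *backward* and *symmetric windows of size* $j=1,2,\dots$ at $x$ are the sets of integers

$$(x-j,x],\qquad [x,x+j),\qquad (x-j,x+j).$$

A size is *admissible* if the window lies in $\Gamma$. A *component* $\nu$ consists of an order $i\le m$ and one of the three types of windows. Given $\nu$ and $x$, let $\Delta_j$ be the window of size $j$, and put

$$S_j=(\Pi^i_{\Delta_j}y)(x),\qquad r_j^2=\sum_{u\in\Delta_j}\alpha^i_{\Delta_j}(u,x)^2=\alpha^i_{\Delta_j}(x,x).$$

Windows of at most $i+1$ points are allowed; for them $S_j=y(x)$ and $r_j=1$.

Set $\kappa=4\sqrt{\ln n}$. Let $R=R_\nu(x)$ be the largest admissible size such that the intervals

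$$[S_j-2\kappa r_j,\;S_j+2\kappa r_j],\qquad j\le R,$$

have a common point. Put $\hat f_\nu(x)=S_R$ and $\rho_\nu(x)=r_R$. For $\gamma\ge0$, the *fused estimate* is

$$f^*(x)=\sum_\nu w_\nu(x)\hat f_\nu(x),\qquad w_\nu=\frac{\rho_\nu^{-\gamma}}{\sum_{\nu'}\rho_{\nu'}^{-\gamma}},$$

where the sums run over all $3(m+1)$ components. The experiments of [9] use $\gamma=2$. The theory of [9] concerns the symmetric component of order $m$, up to the convention on the smallest windows.

We use the discrete Chebyshev polynomials (see [8]). If $\Delta$ has $N$ points and midpoint $z$, they are defined by

$$\pi_0=1,\quad \pi_1=u-z,\quad \pi_{t+1}=(u-z)\pi_t-\beta_t\pi_{t-1},\quad \beta_t=\frac{t^2(N^2-t^2)}{4(4t^2-1)}. \tag{4}$$

They are orthogonal on $\Delta$, with squared norms $h_t=N\beta_1\cdots\beta_t$. For $t\ge N$ they vanish on $\Delta$.

**Lemma 1** *Let $i\le m$ and $u,x\in\Delta$.*

(a) *For some $\theta\ge1$ depending on $m$ only, $|\alpha^i_\Delta(u,x)|\le\theta/N$. Also $1/N\le\alpha^i_\Delta(x,x)\le1$.*

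(b) *For fixed $P\in\mathcal P_m$, the value $(\Pi^i_\Delta P)(x)$ is given, for all $N\ge1$, by one polynomial in $(x,z,N)$ of total degree $\le m$.*

(c) *For $N>i$, the product $h_i\alpha^i_\Delta(u,x)$ is a polynomial in $(u,x,z,N)$ of total degree $\le2i$. The ratio $h_i/N^{2i+1}$ lies between two positive constants depending on $m$ only.*

**Proof** We have

$$\alpha^i_\Delta(u,x)=\sum_{t\le\min(i,N-1)}\pi_t(u)\pi_t(x)/h_t .$$

For $1\le t\le\min(m,N-1)$ the ratio $\beta_t/N^2$ lies between positive constants. Hence $h_t\asymp N^{2t+1}$, and (4) gives $|\pi_t|\le O(1)N^t$ on $\Delta$. This proves the first bound in (a). The term $t=0$ equals $1/N$, and diagonal entries of an orthoprojector are at most 1, which proves the second.

By (4), $\pi_t$ is a polynomial in $(u-z,N)$ of total degree $t$, monic in $u-z$. Together with $h_i/h_t=\beta_{t+1}\cdots\beta_i$, this gives (c).

By induction, it also gives $(u-z)^s=\sum_{t\le s}c_{st}(N)\pi_t(u)$, where the $c_{st}$ are polynomials of degree $\le s-t$. For every $N$, the projector acts on this sum by dropping the terms with $t>i$. Expanding $P$ in powers of $u-z$, we obtain (b). □

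By (a), $(2j)^{-1/2}\le r_j\le O(1)j^{-1/2}$. The definition of $R$ therefore implies

$$|\hat f_\nu(x)-S_j|\le2\kappa(r_R+r_j)\le O(1)\kappa j^{-1/2},\qquad j\le R_\nu(x). \tag{5}$$

Taking $j=1$, we get, for every realization of the noise,

$$|f^*(x)-f(x)|\le4\kappa+|\xi(x)|. \tag{6}$$

Put $\bar\gamma=\min(\gamma,1)$. For any two components, $w_\nu\le\min(1,\rho_{\nu'}/\rho_\nu)^{\bar\gamma}$. Hence, if *some* component has selected a size $\ge J$ at $x$, then

$$w_\nu(x)\le O(1)\big(\min(R_\nu(x),J)/J\big)^{\bar\gamma/2}\quad\text{for all }\nu. \tag{7}$$

Finally, let $\Xi$ be the event that $|S_j-\mathcal ES_j|\le\kappa r_j$ for all points, components and admissible sizes. It does not depend on $f$, and

$$\mathrm{Prob}(\Xi^c)\le3(m+1)(n+1)^2e^{-\kappa^2/2}\le O(1)n^{-6}.$$

By (6) and the Cauchy inequality,

$$\mathcal E\big\{|f^*(x)-f(x)|^2\chi_{\Xi^c}\big\}\le O(1)\kappa^2n^{-3}, \tag{8}$$

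where $\chi$ denotes an indicator.

### 3.2 Local risks

**Theorem 1** *Let $\gamma\ge0$. On $\Xi$, for every signal $f$, every point $x$ and every segment $\Delta\subset\Gamma$ centered at $x$,*

$$|f^*(x)-f(x)|\le O(1)\,\kappa^{1-\bar\gamma}\Big[\omega_\infty(f,\Delta)+\kappa|\Delta|^{-1/2}\Big]^{\bar\gamma}. \tag{9}$$

*In particular, (2) holds when $\gamma\ge1$.*

**Proof** $1^0$. We first bound the error of a component of arbitrary order.

**Lemma 2** *Fix $x$, a component $\nu$ and an admissible size $J$. Suppose that $\|f-P\|_{2,\Delta_J}\le\kappa$ for some $P\in\mathcal P_m$. Then on $\Xi$*

$$|\hat f_\nu(x)-P(x)|\le O(1)\,\kappa\,\min(R_\nu(x),J)^{-1/2}.$$

*If $\nu$ has order $m$, then also $R_\nu(x)\ge J$.*

**Proof** Let $i$ be the order of $\nu$ and put $B(j)=(\Pi^i_{\Delta_j}P)(x)$. The Cauchy inequality gives $|\mathcal ES_j-B(j)|\le\kappa r_j$ for $j\le J$. So on $\Xi$

$$|S_j-B(j)|\le2\kappa r_j,\qquad j\le J. \tag{10}$$

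If $i=m$, then $B(j)=P(x)$ belongs to all the intervals with $j\le J$, whence $R\ge J$.

In general, the midpoint and the cardinality of $\Delta_j$ are affine in $j$. By Lemma 1(b), $B$ is a polynomial of degree $\le m$. Clearly $B(1)=P(x)$. Put $J'=\min(R,J)$. By (5) and (10), the polynomial $U(j)=\hat f_\nu(x)-B(j)$ satisfies

$$|U(j)|\le O(1)\kappa j^{-1/2},\qquad j=1,\dots,J'.$$

We need $|U(1)|\le O(1)\kappa/\sqrt{J'}$. This is immediate if $m=0$ or $J'<2m$. Otherwise, interpolate $U$ at the nodes $J'-t\lfloor J'/(2m)\rfloor$, $t=0,\dots,m$. They lie in $[J'/2,J']$ and are at least $J'/(4m)$ apart. The Lagrange basis polynomials are thus bounded by $(4m)^m$ at the point 1, and the claim follows. □

$2^0$. Let $P$ be the best uniform approximation of $f$ on $\Delta$. Write $\omega=\omega_\infty(f,\Delta)$, and let $b$ be the bracket in (9). If $\omega>\kappa$, then (9) follows from (6), since $|\xi(x)|\le\kappa$ on $\Xi$.

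Otherwise, let $J$ be the largest size for which the symmetric window lies in $\Delta$ and $\omega\sqrt{2J-1}\le\kappa$. By maximality, $\kappa J^{-1/2}\le\sqrt3\,b$. Lemma 2 applies with this $J$ to all components, and consequently so does (7). Thus

$$w_\nu|\hat f_\nu(x)-P(x)|\le O(1)\kappa J^{-\bar\gamma/2}\min(R_\nu,J)^{(\bar\gamma-1)/2}\le O(1)\kappa J^{-\bar\gamma/2}\le O(1)\kappa^{1-\bar\gamma}b^{\bar\gamma}.$$

It remains to sum over $\nu$ and to use $|f(x)-P(x)|\le\omega\le\min(\kappa,b)\le\kappa^{1-\bar\gamma}b^{\bar\gamma}$. ∎

**Corollary 1** *Let $1\le l\le m+1$, $p\in[1,\infty]$ and $\sigma=l-1/p>0$. Suppose that $F$ is $l$ times continuously differentiable on $[x/n-\delta,x/n+\delta]\subset[0,1]$, and that the $L_p$-norm of $F^{(l)}$ on this interval is at most $L$. Then*

$$\big(\mathcal E|f^*(x)-f(x)|^2\big)^{1/2}\le O(1)(\ln n)^{\frac{1-\bar\gamma}2}\left[L^{\frac1{2\sigma+1}}\Big(\frac{\ln n}n\Big)^{\frac\sigma{2\sigma+1}}+\sqrt{\frac{\ln n}{n\delta}}\right]^{\bar\gamma}.$$

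**Proof** For $0<h\le\delta$, take the symmetric window of size $\lfloor nh\rfloor+1$. By the Taylor formula, the bracket in (9) is at most $O(1)[Lh^\sigma+\kappa(nh)^{-1/2}]$. Minimize over $h$ and use (8). ∎

For $\gamma\ge1$ this is the bound of [9, Corollary 1].

## 4 Global risks up to the boundary

The next theorem is our main result.

**Theorem 2** *Let $\gamma\ge1$. On $\Xi$, for every signal $f$ and every segment $D\subset\Gamma$,*

$$\|f^*-f\|^2_{2,D}\le O(1)\big[\omega_2^2(f,D)+\kappa^2\big].$$

**Proof** $1^0$. We need a fact about polynomials.

**Lemma 3** *Let $Q$ be a real polynomial of degree $\le d$, and let $X$ be a set of positive integers such that $xQ^2(x)\le1$ on $X$. Then $\sum_{x\in X}Q^2(x)\le C_d$, where $C_d$ depends on $d$ only.*

**Proof** Assume $Q\ne0$. Each block $[2^s,2^{s+1})$, $s\ge0$, contributes at most 1 to the sum. Call the block exceptional if $Q$ has a complex root with modulus in $(2^{s-1},2^{s+2})$. There are at most $3d$ exceptional blocks.

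Consider any other block, and let $t$ be the number of roots of modulus $\le2^{s-1}$, counted with multiplicity. For $x$ in the block, $|x-\zeta|$ is within a factor 2 of $x$ for each such root $\zeta$. For each remaining root it is within a factor 2 of $|\zeta|$. Hence on the block $xQ^2(x)$ is within a factor $C'_d$ of

$$v_s=A_t\,2^{s(2t+1)},$$

where $A_t$ depends only on $Q$ and $t$. The block contributes at most $C'_dv_s$, and it contributes nothing if $v_s>C'_d$. For each of the at most $d+1$ values of $t$, the numbers $v_s$ belong to a geometric progression with ratio $\ge2$. The sum of those not exceeding $C'_d$ is therefore at most $2C_d'$. □

$2^0$. In steps $2^0$–$4^0$ we prove that, on $\Xi$,

$$P\in\mathcal P_m,\quad \|f-P\|_{2,D}\le\kappa\quad\Longrightarrow\quad\|f^*-P\|_{2,D}\le O(1)\kappa. \tag{11}$$

Shift the coordinate so that $D=\{1,\dots,M\}$. By symmetry, it suffices to consider the points $1\le x\le\lceil M/2\rceil$.

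At such a point, the backward window of size $\lceil M/2\rceil$ lies in $D$. By Lemma 2, the backward component of order $m$ selects a size $\ge M/2$. So (7) gives $w_\nu^2(x)\le O(1)\min(R_\nu(x),M)/M$ for all $\nu$. Fix $\nu$ and put

$$e(x)=\hat f_\nu(x)-P(x),\qquad \bar R(x)=\min(R_\nu(x),M).$$

Since there are only $3(m+1)$ components, it is enough to prove

$$\sum_{x=1}^{\lceil M/2\rceil}\frac{\bar R(x)}M\,e^2(x)\le O(1)\kappa^2. \tag{12}$$

If $\nu$ is a backward component, Lemma 2 with $J=\lceil M/2\rceil$ bounds each term by $O(1)\kappa^2/M$, and (12) follows.

Now let $\nu$ be forward or symmetric. Its window of size $x$ at the point $x$ lies in $D$, so Lemma 2 gives

$$|e(x)|\le O(1)\kappa\min(R_\nu(x),x)^{-1/2}. \tag{13}$$

Hence each term of (12) with $\bar R(x)\le8(m+1)x$ is again at most $O(1)\kappa^2/M$. We split the remaining points into the sets

$$X_T=\{x:\ \bar R(x)>8(m+1)x,\ \ 4T\le\bar R(x)<8T\},$$

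where $T$ runs through the powers of two with $1\le T\le M/4$. If $x\in X_T$, then $x<T$ and $m<T$.

$3^0$. Fix a nonempty $X_T$. For $x\in X_T$, consider the window $\Delta(x)$ of size $j=x+T$. This size is accepted, because $j<2T\le R_\nu(x)$. The window is $(-T,x]$ in the forward case and $(-T,2x+T)$ in the symmetric case. Since $2x+T<M$, in both cases

$$\Delta(x)\setminus D=(-T,0],$$

independently of $x$. Put $g=f-P$. With $i$ the order of $\nu$, define

$$\Phi(x)=(\Pi^i_{\Delta(x)}P)(x)-P(x)+\sum_{-T<u\le0}\alpha^i_{\Delta(x)}(u,x)\,g(u).$$

The difference $S_j-P(x)-\Phi(x)$ consists of the noise term and the contribution of $g$ on $\Delta(x)\cap D$. Each is at most $\kappa r_j$ in absolute value. Together with (5), this yields

$$|e(x)-\Phi(x)|\le O(1)\kappa T^{-1/2},\qquad x\in X_T. \tag{14}$$

$4^0$. The midpoint and the cardinality $N$ of $\Delta(x)$ are affine in $x$, and $m<T<N<4T$. By Lemma 1(b) and (c),

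$$Q(x)=T^{-(2i+1)}\,h_i\,\Phi(x),$$

with $h_i$ computed for $\Delta(x)$, coincides on $X_T$ with a polynomial in $x$ of degree $\le3m+1$. Moreover, $|Q|$ and $|\Phi|$ are within a factor $O(1)$ of each other on $X_T$. No bound on the values $g(u)$, $u\le0$, is needed for this.

By (13), (14) and $x<T<R_\nu(x)$, we have $xQ^2(x)\le O(1)\kappa^2$ on $X_T$. Lemma 3, applied to a multiple of $Q$, gives $\sum_{X_T}\Phi^2\le O(1)\kappa^2$. Since $|X_T|\le T$, it follows from (14) that

$$\sum_{x\in X_T}e^2(x)\le O(1)\kappa^2.$$

Thus $X_T$ contributes at most $O(1)\kappa^2T/M$ to (12). Summing over the powers of two $T\le M/4$ proves (12), and with it (11).

$5^0$. Now let $f$ and $D$ be arbitrary. Let $P$ be the best $\ell_2$ approximation of $f$ on $D$, and put $g=f-P$. Partition $D$ from left to right. At each step, take the longest initial segment $I$ of the remaining part with $\|g\|_{2,I}\le\kappa$. If there is none, take a single point.

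On the union of two consecutive pieces, the sum of $g^2$ exceeds $\kappa^2$. So there are at most $1+2\omega_2^2(f,D)/\kappa^2$ pieces. On each piece $\|f^*-f\|_{2,I}\le O(1)\kappa$: by (11) for pieces of the first kind, and by (6) for single points. Summation completes the proof. ∎

**Corollary 2** *Let $\gamma\ge1$.*

(i) *For every signal $f$ and every partition of a segment $D$ into segments $I_1,\dots,I_K$,*

$$\mathcal E\|f^*-f\|^2_{2,D}\le O(1)\Big[\sum_{s=1}^K\omega_2^2(f,I_s)+K\ln n\Big].$$

(ii) *Let $D=\{a,\dots,b\}$, $\delta=(b-a)/n>0$, $1\le l\le m+1$, $p\in[1,\infty]$ and $1\le q\le2$. Suppose that $F$ is $l$ times continuously differentiable on $[a/n,b/n]$, and that the $L_p$-norm of $F^{(l)}$ on this interval is at most $L>0$. Then*

$$n^{-1/q}\big(\mathcal E\|f^*-f\|_{q,D}^2\big)^{1/2}\le O(1)\left[\delta^{\frac1q-\frac12}\Big(\frac{\ln n}n\Big)^{\frac12}+\delta^{\frac1q-\frac1{p(2l+1)}}L^{\frac1{2l+1}}\Big(\frac{\ln n}n\Big)^{\frac l{2l+1}}\right].$$

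**Proof** Part (i) follows from Theorem 2 and (8).

For (ii), the integral of $|F^{(l)}|$ over $[a/n,b/n]$ is at most $V=L\delta^{1-1/p}$. Given $K$, cut this interval into at most $2K$ parts, each of length $\le\delta/K$ and carrying at most $V/K$ of the integral. On each part, a Taylor polynomial approximates $F$ uniformly within $\delta^{l-1}VK^{-l}$. Since $|D|\le2n\delta$, part (i) gives

$$n^{-1}\mathcal E\|f^*-f\|_{2,D}^2\le O(1)\big[L^2\delta^{2l+1-2/p}K^{-2l}+Kn^{-1}\ln n\big].$$

The choice $K=\lceil(L^2\delta^{2l+1-2/p}n/\ln n)^{1/(2l+1)}\rceil$ settles $q=2$. The Hölder inequality settles $q<2$. ∎

The right hand side in (ii) is that of [9, Corollary 2]. There the loss is taken over the middle half of the smoothness interval; here it is taken over all its grid points. The condition $pl>1$ of [9] is not needed.

## 5 Fusion: limits of performance

In this section and the next, $c$ and $C$ denote positive constants independent of $n$.

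### 5.1 The power must be at least one

Let $W_p^l(L)$ be the class of $F\in C^l[0,1]$ with $\|F^{(l)}\|_{L_p[0,1]}\le L$. As in [9], the lower derivatives are unrestricted.

**Theorem 3** *Let $m\ge1$, $0\le\gamma<1$, and let $n$ be large enough.*

(i) *Fix $2\le l\le m+1$, $p\in[1,\infty]$ and $L>0$. With $\sigma=l-1/p$ and $x=\lfloor n/2\rfloor$,*

$$\sup_{F\in W_p^l(L)}\big(\mathcal E|f^*(x)-f(x)|^2\big)^{1/2}\asymp(\ln n)^{\frac{1-\gamma}2}\Big(\frac{\ln n}n\Big)^{\frac{\gamma\sigma}{2\sigma+1}}.$$

(ii) *There is a linear signal, depending on $n$, for which $\mathcal E\|f^*-f\|_{2,\Gamma}^2\ge cn^{1-\gamma}\ln n$.*

Thus the exponent of the optimal rate is multiplied by $\min(\gamma,1)$. The warning in [9] is justified exactly when $\gamma<1$.

**Proof** $1^0$. The upper bound in (i) is Corollary 1. For the lower bound, take a smooth $\varphi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put

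$$f(u)=\lambda(u-x)+A\kappa J^{-1/2}\varphi\big((u-x)/J\big),\qquad \lambda=4\kappa(1+2^{-1/2}),$$

where $A$ is a large constant. Let $J=\lceil C(\kappa^2n^{2\sigma})^{1/(2\sigma+1)}\rceil$, with $C$ so large that the corresponding $F$ belongs to $W_p^l(L)$. Then $J\to\infty$ and $J=o(n)$. The asserted order of the risk is $\kappa J^{-\gamma/2}$.

$2^0$. All components except the two one-sided ones of order zero reproduce linear functions. Consider such a component, on the event $\Xi$. The signal is linear on the windows of size $\le J$. So $R\ge J$, and by (5) the error is at most $O(1)\kappa J^{-1/2}$.

Next, $\mathcal ES_J=A\kappa J^{-1/2}$. For $J'=\lceil8\theta J\rceil$, Lemma 1(a) gives $|\mathcal ES_{J'}|\le\frac12A\kappa J^{-1/2}$. If $A$ is large enough, the intervals of sizes $J$ and $J'$ are disjoint, and $R<J'$.

$3^0$. Let $G$ be the event that $|\xi(u)|\le1$ for $x-2\le u\le x+1$, and that $\xi(x)<\min(\xi(x-1),\xi(x+1))$. Its probability is a positive absolute constant.

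A one-sided component of order zero accepts size 2 exactly when $|S_1-S_2|\le\lambda/2$. On $G$, the backward one has

$$S_2-S_1=\tfrac12\big(\lambda+\xi(x+1)-\xi(x)\big)>\lambda/2.$$

It selects $R=1$, and its error is at most 1. The forward one has

$$0<S_1-S_2=\tfrac12\big(\lambda+\xi(x)-\xi(x-1)\big)<\lambda/2,\qquad S_1-S_3\ge\lambda-2>2\kappa(1+3^{-1/2}).$$

It selects $R=2$, and its error is at least $\lambda/2-1$ in absolute value.

So on $G\cap\Xi$ we have $\sum_\nu\rho_\nu^{-\gamma}\le CJ^{\gamma/2}$, and the last two components enter this sum with the terms $1$ and $2^{\gamma/2}$. Consequently

$$|f^*(x)-f(x)|\ge c\kappa J^{-\gamma/2}-C\kappa J^{-1/2}.$$

Since $\gamma<1$, this proves (i).

$4^0$. For (ii), take $f(u)=\lambda u$ and any $x\in[n/4,3n/4]$. On $\Xi$, the components of step $2^0$ select sizes between $n/4$ and $n+1$, and have errors $O(1)\kappa n^{-1/2}$. By step $3^0$, the error of $f^*(x)$ is at least $c\kappa n^{-\gamma/2}$ with probability bounded away from zero. Sum the squares over $x$. ∎

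### 5.2 No single component suffices

**Theorem 4** *Let $b=\lfloor n/2\rfloor$ and $f=\chi_{\{u\le b\}}$. For every component $\nu$ and all large $n$,*

$$\mathcal E\|\hat f_\nu-f\|_{2,\Gamma}^2\ge c\ln^2n.$$

By Corollary 2, the corresponding risk of $f^*$ with $\gamma\ge1$ is at most $O(1)\ln n$.

**Proof** $1^0$. By reflection, we may assume that $\nu$ is forward or symmetric. Let $i$ be its order, and let $\mathcal L_t$ be the Legendre polynomials. By (4), as $N\to\infty$,

$$N\alpha_\Delta^i(u,x)=\sum_{t\le i}(2t+1)\,\mathcal L_t\Big(\frac{2(u-z)}N\Big)\mathcal L_t\Big(\frac{2(x-z)}N\Big)+o(1),$$

uniformly in $u,x\in\Delta$. When $u$ is at the left end of the window, the limit is $(-1)^i(i+1)$ for forward windows. For symmetric windows, the Christoffel–Darboux formula gives the limit $(i+1)(\mathcal L_i(0)-\mathcal L_{i+1}(0))$. Both limits are nonzero.

$2^0$. Let $x=b+k$ with $\sqrt n\le k\le n/8$, so that $f(x)=0$. Put $v_j=\mathcal ES_j/r_j$ and $j^*=k+\lfloor k^{3/4}\rfloor$. The window of size $j$ contains $\max(j-k,0)$ points where $f=1$, all at its left end. Hence $v_j=0$ for $j\le k$. By $1^0$,

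$$|v_j|=(a+o(1))\,(j-k)\,k^{-1/2},\qquad k\le j\le j^*, \tag{15}$$

with a constant $a>0$, uniformly in $k$ and $j$.

$3^0$. Let $\Xi'$ be defined like $\Xi$, with $3\kappa/4$ in place of $\kappa$. Its probability tends to 1. Since $|v_{j^*}|/\kappa\to\infty$, on $\Xi'$ the intervals of sizes $k$ and $j^*$ are disjoint. Thus $R<j^*$.

If $|v_j|\le5\kappa/4$ for all $j\le R+1$, then all these intervals contain 0, contradicting the maximality of $R$. So $|v_j|>5\kappa/4$ for some $j\le R+1$, and (15) gives $|v_R|\ge(5/4-o(1))\kappa$. Therefore

$$|\hat f_\nu(x)|\ge(1/2-o(1))\,\kappa r_R\ge c\kappa k^{-1/2}.$$

Summing the squares over $k$ gives $c\kappa^2\ln n$. ∎

### 5.3 Bounds for arbitrary estimates

The following two bounds rest on standard two-point arguments. The first is that of Lepskii [11] and Brown and Low [3].

**Theorem 5** *Let $\tilde f$ be an arbitrary estimate.*

(i) *Suppose that $\mathcal E\|\tilde f-f\|_{2,D}^2\le A$ for every segment $D$ and every signal constant on $D$. Then $A\ge\frac14\ln n$.*

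(ii) *Let $2<q\le\infty$, and let $k$ be an integer with $1\le k\le n/8$. There are a segment $D$ with $|D|\ge n/2$ and a signal constant on $D$ such that*

$$\mathcal E\|\tilde f-f\|_{q,D_k}\ge ck^{1/q-1/2}.$$

*Here $D_k$ is $D$ with $k-1$ points removed at each end, and $c$ is an absolute constant.*

**Proof** (i) Taking $f=0$ and $D=\Gamma$, we find a point $x$ with $\mathcal E_0\tilde f^2(x)\le A/n$. Now let $f=a\chi_{\{x\}}$ with $a=\sqrt{\ln n}$. The likelihood ratio has second moment $e^{a^2}=n$ under the zero signal. By the Cauchy inequality, $|\mathcal E_f\tilde f(x)|\le\sqrt A$. The assumption with $D=\{x\}$ gives $|\mathcal E_f\tilde f(x)-a|\le\sqrt A$. Hence $a\le2\sqrt A$.

(ii) Let $b=\lfloor n/2\rfloor$ and $a=(3k)^{-1/2}$. The signal $f_0=a\chi_{\{u>b+2k\}}$ is constant on $[0,b+2k]$, and $f_1=a\chi_{\{u>b-k\}}$ is constant on $(b-k,n]$. After trimming, both segments contain $X=(b,b+k]$.

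Since $\|f_0-f_1\|_{2,\Gamma}=1$, the two distributions of the observations are within $1/2$ in total variation. The sum of the two risks on $X$ is therefore at least $\frac12\|f_0-f_1\|_{q,X}=\frac12ak^{1/q}$. ∎

By (i), the remainder in (3) has the best possible order.

For known $D$, the risk in (ii) would be of order $n^{1/q-1/2}$. So removing the margin costs a power of $n$ for every $q>2$, and Corollary 2(ii) does not extend to these $q$. For signals constant on $D$ and $\gamma\ge1$, Theorem 1 bounds the error on $\Xi$ at the $j$-th point from the nearer end by $O(1)\kappa j^{-1/2}$. Thus on $\Xi$ the fused estimate attains the bound in (ii) within a factor $C\kappa$, where $C$ depends on $m$ and $q$.

## 6 The bivariate case

Consider (1) on the grid $\Gamma^2$. The windows at $x\in\Gamma^2$ are now the products of two univariate windows of equal size, each of any of the three types, contained in $\Gamma^2$. They include the centered squares and the four quadrant squares, as used in [10].

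A *fusion rule* is any estimate whose value at $x$ is a measurable function of the least squares polynomials of total degree $\le m$ on the windows at $x$. The function may depend on $x$. This covers all ways of selecting sizes, orders and weights on the basis of these fits.

**Theorem 6** *Let $n$ be large enough.*

(i) *For every fusion rule $\tilde f$, there are a square $D$ and a signal constant on $D$ such that*

$$\mathcal E\|\tilde f-f\|^2_{2,D}\ge c\,(n/\ln n)^{1/2},$$

*where $c$ depends on $m$ only.*

(ii) *There is an estimate $\bar f$ such that $\mathcal E\|\bar f-f\|_{2,D}^2\le O(1)\ln^3n$ for every square $D$ and every signal which is a polynomial of total degree $\le m$ on $D$.*

**Proof** $1^0$. By Lemma 1(a), a polynomial $P\in\mathcal P_m$ on a segment $B$ satisfies

$$\|P\|_{\infty,B}\le O(1)|B|^{-1/2}\|P\|_{2,B}. \tag{16}$$

Applying this in each variable, we obtain (16) for bivariate polynomials on rectangles as well.

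$2^0$. Put $b=\lfloor n/2\rfloor$, $k=\lfloor(n/\ln n)^{1/2}\rfloor$ and $a=n^{-1/2}$. The signals

$$f_0=a\chi_{\{u_1\le b\}},\qquad f_1=a\chi_{\{u_1\le b+k\}}$$

differ by $a$ on the strip $X=\{b<u_1\le b+k\}$.

Fix $x\in X$. Let $Z$ be the union of the row and the column through $x$. In each open quadrant with vertex $x$, call the set $\{u:|u-x|_\infty=j\}$ a *hook* of radius $j$. Every window at $x$ is the union of a part of $Z$ and of some hooks contained in $\Gamma^2$.

Let $V$ be the space of functions which are arbitrary on $Z$, polynomial of degree $\le m$ on each such hook, and zero elsewhere. Then $\tilde f(x)$ depends on $y$ only through the orthoprojection $\Pi_Vy$.

A hook of radius $j$ is the union of two segments of $j$ points, and it meets $X$ in at most $2k$ points. By (16), the inner product of $f_1-f_0$ with a polynomial of unit norm on the hook is at most $O(1)akj^{-1/2}$. Hence

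$$\|\Pi_V(f_1-f_0)\|_2^2\le a^2|Z|+O(1)a^2k^2\sum_{j\le n}j^{-1}\le O(1).$$

So the total variation distance between the two Gaussian distributions of $\Pi_Vy$ is bounded away from 1. It follows that

$$\mathcal E_{f_0}|\tilde f(x)-f_0(x)|^2+\mathcal E_{f_1}|\tilde f(x)-f_1(x)|^2\ge ca^2.$$

Sum over the $k(n+1)$ points of $X$. For one of the two signals, the squared risk on $X$ is at least $ck$. For either signal, $X$ is covered by three squares on which that signal is constant. This proves (i).

$3^0$. For (ii) we select the largest acceptable non-centered window, in the spirit of [14, 15]. Let $\Pi_B$ be the orthoprojector onto polynomials of total degree $\le m$ on a rectangle $B$. Choose $\kappa'=O(1)\sqrt{\ln n}$ so that the event

$$\Xi''=\{\|\Pi_B\xi\|_{2,B}\le\kappa'\text{ for all rectangles }B\}$$

has probability $\ge1-n^{-4}$.

Accept a square $H$ if $\|\Pi_By-\Pi_Hy\|_{2,B}\le2\kappa'$ for all rectangles $B\subset H$. Single points are always accepted. Let $H(x)$ be a largest accepted square containing $x$, with ties broken in a fixed order, and put $\bar f(x)=(\Pi_{H(x)}y)(x)$.

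On $\Xi''$ the square $D$ is accepted. So for $x\in D$, the square $H(x)$ is at least as large as $D$. Each side of the rectangle $B=H(x)\cap D$ therefore reaches from $x$ to one of the ends of the corresponding side of $D$. If $x$ is the $k_s$-th point from the nearer end in coordinate $s$, then $|B|\ge k_1k_2$. Moreover,

$$\|\Pi_{H(x)}y-f\|_{2,B}\le2\kappa'+\|\Pi_B\xi\|_{2,B}\le3\kappa'.$$

By (16), $|\bar f(x)-f(x)|^2\le O(1)\kappa'^2/(k_1k_2)$. The sum over $D$ is at most $O(1)\ln^3n$.

Finally, the test with $B=\{x\}$ always gives $|\bar f(x)-f(x)|\le2\kappa'+|\xi(x)|$. By the Cauchy inequality, the complement of $\Xi''$ contributes at most $O(1)\ln n$ to the risk. ∎

## 7 Concluding remarks

Theorems 1 and 2 use the noise only through the event $\Xi$. They remain true, with the same bound on the probability of $\Xi$, for centered Gaussian noise with any covariance matrix not exceeding the identity. The weights enter only through (7). In particular, (2) and (3) also hold if one simply takes the component with the smallest $\rho_\nu$.

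We leave the following questions open.

- The signals in Theorem 3 have a steep linear part, which the classes of [9] allow. We have not determined the rate for $\gamma<1$ when the lower derivatives are bounded as well.
- For $q>2$, our upper and lower bounds on the boundary effect differ by the factor $\sqrt{\ln n}$.
- We do not claim that the orders in Theorem 6 are exact.
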